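\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\waic}{\mathrm{WAIC}}
\newcommand{\Nmin}{N_{\min}}
\newcommand{\Cat}{\mathrm{Cat}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}

\title{Sharp Sample Complexity of WAIC and Leave-One-Out Selection\\
over Bayesian Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many observations does WAIC need before its choice between two decision
trees can be trusted? For Dirichlet-Multinomial leaves, Jakaite and Schetinin
(2026) used a normal approximation to obtain $\Nmin\approx5.41/\Delta$ at
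$95\%$ confidence, where $\Delta$ is the expected WAIC advantage of the true
tree per observation. We determine the threshold at finite sample size, with
no assumption on leaf or class probabilities. There are four results.
First, for trees with at most $k$ leaves and error probability $e^{-t}$,
\[
\Nmin\asymp\frac{t\log(1/\Delta)}{\Delta}
+\frac1\Delta\sqrt{kt\log\Bigl(1+\frac{t}{k\Delta^2}\Bigr)},
\]
with upper and lower bounds that match in $\Delta$, $t$ and $k$ simultaneously.
Second, the leave-one-out likelihood of a tree of any size obeys the same
Chernoff bound, at every order up to $1/2$, as the best single distribution in
its model. In particular the square root of the leave-one-out likelihood ratio
is an e-value, and the order $1/2$ cannot be increased.
Third, this gives the exact constant $\Nmin\sim2t\log(1/\Delta)/\Delta$ as
$\Delta\to0$, and it separates the two criteria: at a given Kullback--Leibler
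gap the sample size of WAIC grows linearly with the size of the rival tree,
whereas that of leave-one-out does not grow at all.
Fourth, we obtain an explicit commitment threshold for WAIC weights over all
trees under a Catalan-exponential prior.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Bayesian decision tree with Dirichlet-Multinomial (DM) leaves has a
closed-form widely applicable information criterion (WAIC) \cite{W10}, which
makes WAIC a convenient way to select and weight trees. Jakaite and Schetinin
\cite{JS26} studied how much data this requires. Their minimum-sample-size
theorem treats the WAIC difference as normal, approximates its per-observation
variance by $2\Delta$, and arrives at $\Nmin\approx5.41/\Delta$ for error
probability $0.05$. Neither approximation comes with an error bound. In fact
there are distributions on which WAIC, at that sample size, prefers the wrong
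tree with probability tending to one (Remark~\ref{rem:counter}).

We replace the approximation by the sharp threshold. Throughout, $\delta$ is
the error probability and $t=\log(1/\delta)$.

\paragraph{WAIC sample complexity (Section~\ref{sec:waic}).}
Our main result, Theorem~\ref{thm:main}, keeps the statistic and the definition
of $\Delta$ used in \cite{JS26}. It identifies $\Nmin$ up to a factor depending
only on the number of classes $C$ and the Dirichlet parameter $\alpha$. As the
trees grow, the threshold moves from $t\log(1/\Delta)/\Delta$, through a regime
of roughly square-root growth in the number of leaves, to $t/\Delta^2$.

\paragraph{A moment inequality for leave-one-out (Section~\ref{sec:loo}).}
The product of the leave-one-out (LOO) predictive probabilities is not a
probability distribution on the labels, since each label helps to predict the
others. Theorem~\ref{thm:moment} shows that its fractional moments are
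nevertheless no larger than those of the best fixed distribution in the model.
The prefactor is exactly one, whatever the number of leaves, classes or
observations.

\paragraph{Explicit selection thresholds (Section~\ref{sec:explicit}).}
If the true tree has $k^*$ leaves, $\alpha=1$, and the rival has
Kullback--Leibler (KL) gap at least $I$, then LOO succeeds once
\[
N\ge\frac{3(C-1)k^*+6t\log(4C/I)}{I},
\]
however large the rival is. For a rival with $k$ leaves, WAIC needs a further
term of order $k/I$. Both thresholds are of optimal order
(Theorem~\ref{thm:explicit}). We also find the leading constant of $\Nmin$: at
$\delta=0.05$, the formula $5.41/\Delta$ becomes $5.99\log(1/\Delta)/\Delta$
(Theorem~\ref{thm:constant}).

\paragraph{Commitment over all trees (Section~\ref{sec:decision}).}
Theorem~\ref{thm:forest} bounds the total WAIC weight of all trees with KL gap
at least $I$, under a Catalan-exponential prior and with no cap on tree size.

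\paragraph{Related work.}
Watanabe \cite{W10} proved that WAIC and Bayesian LOO are asymptotically
equivalent for a fixed model. Comparing models by their LOO likelihoods goes
back to Geisser and Eddy \cite{GE79}, and Sivula et al.\ \cite{S25} document
failures of the normal approximation to such comparisons. Other theory for
trees concerns posterior contraction \cite{RP20}, selection by marginal
likelihood \cite{KR23} and empirical risk minimisation \cite{XGT26}.

\emph{Testing mutual information.}
The KL gap of a tree is a conditional mutual information, and the closest
finite-sample results come from distribution testing. Bhattacharyya et al.\
\cite{BGPV21} show that the plug-in statistic detects a gap $I$ between three
variables on an alphabet $\Sigma$ from
$O\bigl(|\Sigma|^3I^{-1}\log(|\Sigma|/\delta)\log(|\Sigma|t/I)\bigr)$
observations. There the number of cells multiplies both logarithms, while in
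Theorem~\ref{thm:explicit} it enters additively. They also observe that a rare
event forces a factor $\log(1/I)$, and the first step of our lower bound is
their example. Seyfried et al.\ \cite{SST25} construct special-purpose tests
that are sublinear in the number of cells. Our lower bounds in the number of
leaves are accordingly statements about WAIC and LOO, not about all procedures.

\emph{Concentration and e-values.}
Section~\ref{sec:waic} uses Agrawal's concentration inequality for the
empirical relative entropy \cite{A22} and his use of negative association.
Split and sequential likelihood ratios are known to have mean at most one
\cite{WRB20}, because every prediction is made from earlier data. That argument
does not apply to LOO, and we know of no earlier form of
Theorem~\ref{thm:moment}. Summing square roots of prior masses, as in
Section~\ref{sec:decision}, is a device of \cite{BC91,Wa04}.

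\paragraph{Paper organisation.}
Section~\ref{sec:model} fixes notation, Sections~\ref{sec:waic}--\ref{sec:decision}
contain the results, and Section~\ref{sec:discussion} discusses their scope.
Appendix~\ref{app:lemmas} proves three auxiliary lemmas.
Appendix~\ref{app:lower} proves the lower bounds of Theorem~\ref{thm:explicit}.

\section{Model}\label{sec:model}

\subsection{Decision trees and the KL gap}

The observations $(X_i,Y_i)$, $i\le N$, are independent copies of
$(X,Y)\in\mathbb R^d\times\{1,\dots,C\}$, where $C\ge2$ and
$p(c\mid x)=\Prob(Y=c\mid X=x)$. A tree $T$ partitions $\mathbb R^d$ into $|T|$
leaves. Let $\cQ_T$ be the set of conditional distributions that are constant
on each leaf, and let $q_T\in\cQ_T$ be the law of $Y$ given the leaf of $X$.
The \emph{KL gap} of $T$ is
\[
I(T)=\E\log\frac{p(Y\mid X)}{q_T(Y\mid X)}
=\min_{q\in\cQ_T}\E\log\frac{p(Y\mid X)}{q(Y\mid X)}\in[0,\log C].
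\]
A tree is \emph{correct} if its gap is zero. The symbol $T^*$ always denotes a
correct tree.

\subsection{WAIC and LOO scores}

Leaf $j$ holds $n_{jc}$ observations of class $c$ and $N_j$ in total. The
leaves carry independent $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ priors, and
$\alpha_0=C\alpha$. With $\psi'$ the trigamma function, put
\begin{align*}
W_T&=\sum_{j,c}n_{jc}\Bigl[\log\frac{n_{jc}+\alpha}{N_j+\alpha_0}
-\psi'(n_{jc}+\alpha)+\psi'(N_j+\alpha_0)\Bigr],\\
V_T&=\sum_{j,c}n_{jc}\log\frac{n_{jc}-1+\alpha}{N_j-1+\alpha_0},
\qquad
\hat\ell_T=\sum_{j,c}n_{jc}\log\frac{n_{jc}}{N_j},
\qquad
\ell_N=\sum_i\log p(Y_i\mid X_i),
\end{align*}
omitting terms with $n_{jc}=0$. Then $\waic(T)=-2W_T$ and the LOO deviance is
$-2V_T$, exactly as in \cite{JS26}. Each score differs from the maximised
log-likelihood $\hat\ell_T$ by
\begin{equation}\label{eq:f}
\sum_{j,c}f_\alpha(n_{jc})-\sum_jf_{\alpha_0}(N_j),\qquad
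f_a(n)=\begin{cases}
n\log(1+a/n)-n\psi'(n+a)&\text{for }W_T,\\
n\log\bigl(1+(a-1)/n\bigr)&\text{for }V_T,
\end{cases}
\end{equation}
with $f_a(0)=0$. In both cases $f_a(n)\to a-1$ and
$f_a(n+1)-f_a(n)=O(n^{-2})$.

\subsection{Minimum sample size}

WAIC \emph{fails} against a rival $T$ if $W_T\ge W_{T^*}$, and likewise for LOO.
Let $\Nmin(\Delta,\delta,k)$ be the least $N_0$ such that
\[
N^{-1}\E[\waic(T)-\waic(T^*)]\ge\Delta
\quad\Longrightarrow\quad\Prob(W_T\ge W_{T^*})\le\delta
\]
for every $N\ge N_0$, every law of $(X,Y)$, and all $T^*,T$ with at most $k$
leaves. The trees need not be nested, and the rival may itself be correct.

We write $L=\log(1/\Delta)$. The letter $K\ge1$ denotes a constant that depends
only on $(C,\alpha)$ and may change between occurrences. The positive constants
$K_i,\kappa_i$ and those implied by $\asymp$ have the same dependence.

\section{WAIC Sample Complexity}\label{sec:waic}

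\subsection{Fluctuations of the score difference}

Let $Z_T=W_T-\sum_i\log q_T(Y_i\mid X_i)$. Since $q_{T^*}=p$ almost surely,
\begin{equation}\label{eq:split}
W_{T^*}-W_T=S+D,\qquad
S=\sum_i\log\frac{p(Y_i\mid X_i)}{q_T(Y_i\mid X_i)},\qquad D=Z_{T^*}-Z_T.
\end{equation}
The two terms are controlled by the following lemmas, proved in
Appendix~\ref{app:lemmas}.

\begin{lemma}[Estimation term]\label{lem:Z}
Let $|T|\le k$ and $\bar k=\min(k,N)$. Then $|\E Z_T|\le K\bar k$, and
$\log\E e^{\lambda(Z_T-\E Z_T)}\le K\bar k\lambda^2$ for $|\lambda|\le1/K$.
The same holds with $V_T$ in place of $W_T$.
\end{lemma}

If both trees have at most $k$ leaves, then by Cauchy--Schwarz $D$ satisfies
bounds of the same form. Hence
\begin{equation}\label{eq:D}
|\E D|\le K\bar k,\qquad\operatorname{Var}D\le K\bar k,\qquad
\Prob\bigl(D-\E D>K(\sqrt{\bar kt}+t)\bigr)\le e^{-t}.
\end{equation}

\begin{lemma}[Likelihood-ratio term]\label{lem:S}
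With $I=I(T)$ we have $\E S=NI$ and, for $0\le\lambda\le1$,
\[
\log\E e^{-\lambda(S-\E S)}\le\lambda^2NI\bigl(2+\log(C/I)\bigr),
\]
the right side being zero if $I=0$.
\end{lemma}

\subsection{Finite-sample selection criterion}

\begin{theorem}[Sharp minimum sample size for WAIC selection]\label{thm:main}
There is $\Delta_0=\Delta_0(C,\alpha)>0$ such that, for all
$0<\Delta\le\Delta_0$, $0<\delta\le0.1$ and $k\ge2$,
\[
\Nmin(\Delta,\delta,k)\asymp\Psi_1+\Psi_2,\qquad
\Psi_1=\frac{t\log(1/\Delta)}{\Delta},\quad
\Psi_2=\frac1\Delta\sqrt{kt\log\Bigl(1+\frac t{k\Delta^2}\Bigr)}.
\]
\end{theorem}

The threshold is of order $\Psi_1$ for $k\le tL$, of order $\Psi_2$ for
$k\ge tL$, and of order $t/\Delta^2$ for $k\ge t/\Delta^2$. We take
$\Delta_0\le1/4$, so that $L\ge1$ and $\log(e+2/\Delta)\le2L$.

\begin{proof}[Proof of the upper bound]
We first record the role of $\Psi_2$:
\begin{equation}\label{eq:psi}
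\frac{(N\Delta)^2}{k\log(1+N/k)}\
\begin{cases}\ge tN/\Psi_2&\text{if }N\ge\Psi_2,\\
\le2tN/\Psi_2&\text{if }N\le\Psi_2.\end{cases}
\end{equation}
Put $s=t/(k\Delta^2)$ and $x=\Psi_2/k=\sqrt{s\log(1+s)}$. Then
$\log(1+s)\le x\le s$, and so $(1+x)^2\ge1+(2+s)\log(1+s)\ge1+s$. At $N=\Psi_2$
the left side of \eqref{eq:psi} therefore equals
$t\log(1+s)/\log(1+x)\in[t,2t]$. Its ratio to $N$ increases with $N$, which
gives \eqref{eq:psi}.

Now let $\mu=\E(S+D)\ge N\Delta/2$ and $I=I(T)$. By \eqref{eq:D},
$NI\le\mu+K\bar k$. The function $x\log(e+1/x)$ is increasing and subadditive,
so
\[
NI\log(e+1/I)\le2\mu L+K\bar k\log(e+N/\bar k).
\]
Checking $k\le N$ and $k>N$ separately gives
$\bar k\le\bar k\log(e+N/\bar k)\le2k\log(1+N/k)$.
Lemmas~\ref{lem:Z} and~\ref{lem:S} and Cauchy--Schwarz now yield
\[
\log\E e^{-\lambda(S+D-\mu)}\le K\lambda^2v\quad(0\le\lambda\le1/K),
\qquad v=\mu L+k\log(1+N/k).
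\]
The choice $\lambda=\mu/(2Kv)$ is admissible, so
$\Prob(S+D\le0)\le\exp(-\mu^2/(4Kv))$. For $N\ge\Psi_2$, \eqref{eq:psi} gives
\[
\frac v{\mu^2}\le\frac{2L}{N\Delta}+\frac{4k\log(1+N/k)}{(N\Delta)^2}
\le\frac{4(\Psi_1+\Psi_2)}{tN}.
\]
The failure probability is thus at most $\delta$ for $N\ge16K(\Psi_1+\Psi_2)$.
\end{proof}

\subsection{Matching lower bound}\label{sec:lower}

The hard instances combine one rare, informative leaf with many uninformative
ones. For $\epsilon\le1/2$ and $r\ge1$, define the law $P_{\epsilon,r}$ as
follows. With probability $\epsilon$, $X=0$ and $Y=2$. Otherwise $X$ is uniform
on $\{1,\dots,r\}$ and $Y=1$. The tree $T^*$ has one leaf for each of the $r+1$
values, and $T$ has a single leaf. Let $M\sim\mathrm{Bin}(N,\epsilon)$ count
the observations with $X=0$, and let $H$ be the binary entropy. Then
\[
I(T)=H(\epsilon),\qquad S-\E S=(M-N\epsilon)\log\frac{1-\epsilon}\epsilon.
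\]
A leaf of $T^*$ with $n\ge1$ observations contributes
$f_\alpha(n)-f_{\alpha_0}(n)$ to $Z_{T^*}=W_{T^*}$. This number is negative by
the definition of the score, and it tends to $\alpha-\alpha_0<0$, so it lies
between two negative constants. If $r\le N/2$, each of the leaves $1,\dots,r$
is occupied with probability at least $1-1/e$. Since $|\E Z_T|\le K$, there is
$r_0=r_0(C,\alpha)$ such that
\begin{equation}\label{eq:bias}
-K_1r\le\E D\le-\kappa_1r\qquad(r_0\le r\le N/2).
\end{equation}
All of this also holds for LOO.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
\emph{Step 1: the term $\Psi_1$.}
Fix $\zeta>0$, take $r=1$, and let $H(\epsilon)=(1+\zeta)\Delta/2$. Let $N$ be
the largest integer with $(1-\epsilon)^N>\delta$. As $\Delta\to0$ we have
$N\sim t/\epsilon\sim2\Psi_1/(1+\zeta)$, uniformly in $\delta\le0.1$. In
particular $N\Delta\to\infty$, so $\E(S+D)\ge NH(\epsilon)-K\ge N\Delta/2$ for
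small $\Delta$. On the event $M=0$, which has probability greater than
$\delta$, the two scores are equal. As $\zeta$ is arbitrary,
\begin{equation}\label{eq:rare}
\Nmin\ge(2-o(1))\Psi_1\qquad(\Delta\to0),
\end{equation}
uniformly in $\delta\le0.1$ and $k\ge2$.

\emph{Step 2: parameters for the term $\Psi_2$.}
We choose small constants $\theta$, then $\zeta$, then $\Delta_0$, and put
$\beta=\theta\zeta$. If $\beta\Psi_2\le4\Psi_1$, Step~1 suffices. Otherwise set
\[
N=\lfloor\beta\Psi_2\rfloor\ge2\Psi_1,\quad\mu=\frac{N\Delta}2\ge tL,\quad
r=\min\{k-1,\lceil\theta N\rceil\},\quad\Lambda=\log\frac Nr.
\]
For small $\Delta_0$ we have $N\ge1/\theta$, hence $r\le2\theta N$ and
$\Lambda\ge\log(1/(2\theta))\ge1$. Moreover $k\log(1+N/k)\le r\Lambda/\theta$:
the left side is at most $4r\Lambda$ if $r=k-1$, and at most $N\le r/\theta$
otherwise. By \eqref{eq:psi},
\begin{equation}\label{eq:mu}
tL\mu\le\mu^2\le\zeta\,tr\Lambda.
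\end{equation}
The function $x\log(N/x)$ increases on $(0,\mu]$ and is at most $2\mu L$ at
$x=\mu$. For $\zeta<1/2$, \eqref{eq:mu} therefore forces $r\ge\mu$. It follows
that $\Lambda\le\log(2/\Delta)\le2L$, and a second use of \eqref{eq:mu} gives
\begin{equation}\label{eq:r}
r\ge\frac\mu{2\zeta}\ge\frac{t\Lambda}{4\zeta}.
\end{equation}
In particular $r\ge\max(r_0,t)$ for small $\zeta$.

Under $P_{\epsilon,r}$ the mean $\E(S+D)=NH(\epsilon)+\E D$ is continuous in
$\epsilon$. By \eqref{eq:bias} it is negative at $\epsilon=0$, and for small
$\theta$ it exceeds $r\ge\mu$ at $\epsilon=1/2$. Choose $\epsilon$ so that it
equals $\mu$. The expected WAIC advantage is then exactly $N\Delta$, and
\[
\kappa_1e^{-\Lambda}\le H(\epsilon)\le(K_1+1)e^{-\Lambda}.
\]
Since $H(\epsilon)\sim\epsilon\log(1/\epsilon)$ as $\epsilon\to0$, for small
$\theta$ this implies $\log((1-\epsilon)/\epsilon)\ge\Lambda/2$ and
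$H(\epsilon)\le2\epsilon\Lambda$. Thus $N\epsilon\ge\kappa_1r/(2\Lambda)$. By
\eqref{eq:r}, $N\epsilon\ge576t$ for small $\zeta$.

\emph{Step 3: failure.}
Let $m=\lfloor N\epsilon-\frac18\sqrt{tN\epsilon}\rfloor$. Then $m\ge1$ and
$N\epsilon-m\le\frac16\sqrt{tN\epsilon}$. A binomial law with integer mean has
that mean as its median \cite{KB80}. Changing measure to $\mathrm{Bin}(N,m/N)$
and applying Cauchy--Schwarz gives
\[
\frac14\le\Prob(M\le m)
\Bigl(1+\frac{(\epsilon-m/N)^2}{\epsilon(1-\epsilon)}\Bigr)^N
\le\Prob(M\le m)\,e^{t/18}.
\]
Since $t\ge\log10$, we get $\Prob(M\le m)>2\delta$. On this event,
\[
S-\E S\le-\tfrac1{16}\Lambda\sqrt{tN\epsilon}\le-\kappa_2\sqrt{tr\Lambda}.
\]
Apply \eqref{eq:D} to trees with at most $r+1$ leaves. As $r\ge t$, we have
$D-\E D\le K_2\sqrt{tr}$ outside an event of probability at most $\delta$. By
\eqref{eq:mu}, with probability greater than $\delta$,
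\[
S+D\le\sqrt{tr\Lambda}\,\bigl(\sqrt\zeta-\kappa_2+K_2/\sqrt\Lambda\bigr).
\]
The constants $\kappa_2$ and $K_2$ do not depend on $\theta$ or $\zeta$, so the
right side is negative when these are small. Hence $\Nmin\ge N+1\ge\beta\Psi_2$.
\end{proof}

\begin{remark}[No rule of the form $A/\Delta$ is valid]\label{rem:counter}
Fix any $A>0$, let $N=\lceil A/\Delta\rceil$, and take $P_{\epsilon,2}$ with
$NH(\epsilon)$ equal to a sufficiently large constant. By \eqref{eq:D}, the
expected WAIC advantage exceeds $N\Delta$. As $\Delta\to0$ we have
$N\epsilon\to0$, so $\Prob(M=0)\to1$ and $W_{T^*}-W_T\to\alpha-\alpha_0<0$ in
probability. WAIC thus strictly prefers the wrong tree with probability tending
to one. By continuity at each $N$, the leaf distributions can be made distinct
and strictly positive without changing this conclusion.
\end{remark}

\section{A Moment Inequality for Leave-One-Out}\label{sec:loo}

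\subsection{Gap between the scores}

Define
\[
b=C\alpha-1+C\max\{0,\log(1/\alpha)\},\qquad b'=\frac C{6\alpha^2}.
\]
For $\alpha=1$, $b=C-1$ is the number of free parameters in a leaf.

\begin{proposition}[WAIC--LOO gap]\label{prop:gap}
For every tree and every data set,
\[
0\le W_T-V_T\le\sum_{j,c:\,n_{jc}\ge1}\frac1{6(n_{jc}-1+\alpha)^2}\le b'|T|,
\qquad V_T\ge\hat\ell_T-b|T|.
\]
\end{proposition}

\begin{proof}
For $x>1$ let $\eta(x)=\log\frac x{x-1}-\psi'(x)$, so that
\begin{equation}\label{eq:eta}
W_T-V_T=\sum_{j,c}n_{jc}\bigl[\eta(n_{jc}+\alpha)-\eta(N_j+\alpha_0)\bigr].
\end{equation}
Put $\sigma(s)=\sinh(s/2)/(s/2)>1$. Frullani's integral and the formula
$\psi'(x)=\int_0^\infty se^{-xs}(1-e^{-s})^{-1}ds$ give
\[
\eta(x)=\int_0^\infty e^{-(x-1/2)s}\bigl(\sigma(s)-1/\sigma(s)\bigr)\,ds.
\]
So $\eta$ is positive and strictly decreasing, and \eqref{eq:eta} is
nonnegative. Using $\sigma-1/\sigma\le2(\sigma-1)$ and writing $y=1/(2x-1)$,
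\[
\eta(x)\le4(\operatorname{artanh}y-y)\le\frac{4y^3}{3(1-y^2)}
\le\frac1{6x(x-1)^2},
\]
which gives the upper bound. Finally, $\log(1+z)\le n\log(1+z/n)\le z$ for
$n\ge1$ and $z>-1$. For LOO this gives $f_\alpha(n)\ge\min(0,\log\alpha)$ and,
for $n\ge1$, $f_{\alpha_0}(n)\le\alpha_0-1$. Each leaf therefore contributes at
least $-b$ to \eqref{eq:f}.
\end{proof}

\begin{remark}
The gap vanishes as the counts grow, in agreement with \cite{W10}. This
corrects the limiting deviance gap of $-4$ stated in \cite{JS26}.
\end{remark}

\subsection{A single leaf}

For $a_1,\dots,a_C>0$ with sum $a_0$, and labels $y\in\{1,\dots,C\}^n$ with
class counts $n_c$, let
\[
\cL_a(y)=\prod_{i=1}^n\frac{n_{y_i}-1+a_{y_i}}{n-1+a_0}
\]
be the LOO likelihood.

\begin{proposition}[Single-leaf inequality]\label{prop:leaf}
Let $0<\lambda\le1/2$, and let $\|\cdot\|$ be the $\ell^{1/(1-\lambda)}$ norm.
For all $x\in[0,\infty)^C$ and $n\ge0$,
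\[
\sum_y\cL_a(y)^\lambda\prod_{i=1}^nx_{y_i}\le\|x\|^n.
\]
\end{proposition}

By H\"older's inequality, $\|x\|=\max_q\sum_cx_cq_c^\lambda$ over probability
vectors $q$. The right side is thus the largest value reached by an infinitely
concentrated prior. The proof shows that, for two classes, the left side can
always be increased by adding prior counts.

\begin{proof}
Put $h_a(m)=(m-1+a)^{\lambda m}$ for $m\ge1$ and $h_a(0)=1$. The claim reads
\[
\sum_{n_1+\dots+n_C=n}\binom n{n_1,\dots,n_C}\prod_cx_c^{n_c}h_{a_c}(n_c)
\le\|x\|^nh_{a_0}(n).
\]
It suffices to treat $C=2$. Indeed, summing over $(n_1,n_2)$ with the other
counts fixed then replaces the first two classes by one class with parameters
$\|(x_1,x_2)\|$ and $a_1+a_2$, and we induct on $C$. By continuity we may
assume $\lambda<1/2$ and $x_1,x_2>0$. The case $n=0$ is trivial and $n=1$ is
H\"older's inequality, so let $n\ge2$.

Write $R(a_1,a_2)=\sum_y\cL_a(y)^\lambda\prod_ix_{y_i}$. Let $\nu$ be the
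probability law on $\{1,2\}^n$ proportional to the summands. It is exchangeable
and has full support. Let $m$ be the number of ones among $y_2,\dots,y_n$, and
set
\[
A=n-1+a_1+a_2,\qquad Q(m)=\frac{m+a_1}A,\qquad
g(m)=\nu(y_1=1\mid y_2,\dots,y_n).
\]
Differentiating $\log\cL_a$ and using exchangeability,
\begin{equation}\label{eq:deriv}
\frac{\partial\log R}{\partial a_1}
=\lambda n\,\E_\nu\Bigl[\frac{\mathbf1\{y_1=1\}}{m+a_1}-\frac1A\Bigr]
=\frac{\lambda n}A\,\E_\nu\frac{g-Q}Q,
\qquad
\frac{\partial\log R}{\partial a_2}=\frac{\lambda n}A\,\E_\nu\frac{Q-g}{1-Q}.
\end{equation}

We claim that $g-Q$ changes sign at most once, from positive to negative. The
odds ratio of $g$ to $Q$ is
\[
\frac{g/(1-g)}{Q/(1-Q)}=\frac{x_1\,\phi_{a_1}(m)}{x_2\,\phi_{a_2}(n-1-m)},
\qquad\phi_a(m)=\frac{h_a(m+1)}{(m+a)h_a(m)}.
\]
With $s=m+a$,
\[
\frac{\phi_a(m+1)}{\phi_a(m)}
=\Bigl(1-\frac1{s^2}\Bigr)^{\lambda m}\Bigl(1+\frac1s\Bigr)^{2\lambda-1}<1,
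\]
where the first factor is $1$ if $m=0$. The odds ratio is therefore strictly
decreasing in $m$. Hence there is $m_0\in\{0,\dots,n-1\}$ with $g>Q$ for
$m<m_0$ and $g<Q$ for $m>m_0$. Put $Q_0=Q(m_0)\in(0,1)$. Since $Q$ is strictly
increasing and $n\ge2$, \eqref{eq:deriv} gives
\begin{equation}\label{eq:ascent}
Q_0\frac{\partial\log R}{\partial a_1}+(1-Q_0)\frac{\partial\log R}{\partial a_2}
=\frac{\lambda n}A\,\E_\nu\frac{(g-Q)(Q_0-Q)}{Q(1-Q)}>0.
\end{equation}

A factor of $\cL_a$ belonging to class $c$ is within $n/A$ of $a_c/(a_1+a_2)$.
By uniform continuity and H\"older's inequality, $\limsup R\le\|x\|^n$ as
$a_1+a_2\to\infty$. Suppose that $R(\bar a_1,\bar a_2)>\|x\|^n$ at some point.
Then $R$ attains its maximum over $[\bar a_1,\infty)\times[\bar a_2,\infty)$.
At a maximiser both partial derivatives are at most zero, which contradicts
\eqref{eq:ascent}.
\end{proof}

\subsection{Trees of arbitrary size}

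The Chernoff affinity between the truth and the model of $T$ is
\[
\rho_\lambda(T)=\max_{q\in\cQ_T}
\E\Bigl(\frac{q(Y\mid X)}{p(Y\mid X)}\Bigr)^\lambda\in(0,1].
\]

\begin{theorem}[Chernoff bound for the LOO likelihood]\label{thm:moment}
For every law of $(X,Y)$, every tree $T$, every $N$, every $\alpha>0$ and
$0<\lambda\le1/2$,
\[
\E\,e^{\lambda(V_T-\ell_N)}\le\rho_\lambda(T)^N.
\]
In particular $\E\,e^{(V_T-\ell_N)/2}\le1$. This last bound is false in general
if $1/2$ is replaced by any larger exponent.
\end{theorem}

\begin{proof}
Let $J_i$ be the leaf of $X_i$, and put
$x_{jc}=\E[p(c\mid X_1)^{1-\lambda}\mid J_1=j]$. Given $J_1,\dots,J_N$, the
observations are independent and $V_T$ depends only on the labels. Also
\[
\E\bigl[\mathbf1\{Y_i=c\}\,p(Y_i\mid X_i)^{-\lambda}\mid J_i=j\bigr]=x_{jc}.
\]
The conditional expectation of $e^{\lambda(V_T-\ell_N)}$ is therefore a product
over leaves of the sums in Proposition~\ref{prop:leaf}. It is at most
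$\prod_j\|x_j\|^{N_j}=\prod_i\|x_{J_i}\|$, whose mean is $(\E\|x_{J_1}\|)^N$.
Maximising leaf by leaf shows that $\E\|x_{J_1}\|=\rho_\lambda(T)$, with
maximiser $q_{jc}\propto x_{jc}^{1/(1-\lambda)}$.

For the last claim take one leaf, $N=2$ and uniform labels. Then
$e^{(V_T-\ell_N)/2}=C(\alpha+\mathbf1\{Y_1=Y_2\})/(1+C\alpha)$ has mean one and
is not constant. Every higher power has mean greater than one.
\end{proof}

\section{Explicit Selection Thresholds}\label{sec:explicit}

\subsection{Separating WAIC from LOO}

Since $T^*$ is correct, $\hat\ell_{T^*}\ge\ell_N$ almost surely.
Proposition~\ref{prop:gap} then gives
\begin{equation}\label{eq:true}
W_{T^*}\ge V_{T^*}\ge\ell_N-b|T^*|.
\end{equation}
By Theorem~\ref{thm:moment} and Markov's inequality, for $0<\lambda\le1/2$,
\begin{equation}\label{eq:chernoff}
\Prob(V_T\ge V_{T^*})\le e^{\lambda b|T^*|}\rho_\lambda(T)^N,\qquad
\Prob(W_T\ge W_{T^*})\le e^{\lambda(b|T^*|+b'|T|)}\rho_\lambda(T)^N.
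\end{equation}
The next lemma converts the affinity to the KL gap. It is a Chernoff-order
version of the standard comparison of KL and Hellinger distances after mixing
with the uniform law (see, for example, \cite{SST25}), and is proved in
Appendix~\ref{app:lemmas}.

\begin{lemma}[Affinity and KL gap]\label{lem:aff}
For $0<\lambda\le1/2$, $u>0$ and $0<I\le I(T)$,
\[
1-\rho_\lambda(T)\ge\frac{1-\lambda-e^{-\lambda u}}u\,I-\lambda Ce^{-u}.
\]
The last term may be dropped if $p(c\mid x)\ge e^{-u}$ for all $c$ and $x$.
\end{lemma}

\begin{theorem}[Sample size at a given KL gap]\label{thm:explicit}
Let $|T^*|\le k^*$, $|T|\le k$ and $I(T)\ge I>0$, and put $u=2\log(4C/I)$.

\smallskip\noindent\textup{(a)} \emph{Upper bounds.} For any $\delta\in(0,1)$,
the failure probability is at most $\delta$ whenever
\[
N\ge\frac{3(bk^*+ut)}I\quad\text{for LOO},\qquad
N\ge\frac{3(bk^*+b'k+ut)}I\quad\text{for WAIC}.
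\]
If $p(c\mid x)\ge\tau>0$ for all $c$ and $x$, one may instead take
$u=\max\{5,\log(1/\tau)\}$.

\smallskip\noindent\textup{(b)} \emph{Optimality.} For $I\le I_0(C,\alpha)$,
$\delta\le0.1$, $k^*\ge2$ and $k\ge1$, the least sample size beyond which the
failure probability is at most $\delta$ for all such laws and trees is
\[
\asymp\frac{k^*+t\log(1/I)}I\quad\text{for LOO},\qquad
\asymp\frac{k^*+k+t\log(1/I)}I\quad\text{for WAIC}.
\]
\end{theorem}

\begin{proof}
(a) We have $I/C\le(\log C)/C\le1/e$, so $u>4.7$ and $Ce^{-u}\le I/(16e)$.
With $\lambda=1/u$, Lemma~\ref{lem:aff} gives
\[
1-\rho_\lambda(T)\ge\lambda I\Bigl(1-\frac1{4.7}-\frac1e-\frac1{16e}\Bigr)
\ge\frac{\lambda I}3.
\]
The same bound holds for the second choice of $u$, by the last sentence of the
lemma. Insert $\rho_\lambda(T)^N\le e^{-\lambda NI/3}$ in \eqref{eq:chernoff}.

(b) The upper bounds follow from (a). The lower bounds are in
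Appendix~\ref{app:lower}.
\end{proof}

\subsection{The exact constant}

\begin{theorem}[Leading constant]\label{thm:constant}
For fixed $k\ge2$ and $\delta\le0.1$, as $\Delta\to0$,
\[
\Nmin(\Delta,\delta,k)=(1+o(1))\,\frac{2\log(1/\delta)\log(1/\Delta)}\Delta.
\]
\end{theorem}

\begin{proof}
The lower bound is \eqref{eq:rare}. For the upper bound, fix $\zeta>0$ and let
$N\ge2(1+\zeta)tL/\Delta$. If the expected WAIC advantage is at least
$N\Delta$, then \eqref{eq:D} gives $I(T)\ge\Delta/2-Kk/N=(1-o(1))\Delta/2$.
Lemma~\ref{lem:aff} with $\lambda=L^{-1/2}$ and $u=L+2\log L$ yields
$1-\rho_\lambda(T)\ge(1-o(1))\Delta/(2L)$. By \eqref{eq:chernoff} the failure
probability is at most $\exp(-(1+\zeta)t+o(1))$, uniformly over such $N$, laws
and trees. This is below $\delta$ for small $\Delta$.
\end{proof}

\begin{remark}[Comparison with arbitrary rules]
For trees of fixed size with KL gap at least $I\to0$, the same proof shows that
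$(1+o(1))\log(1/\delta)\log(1/I)/I$ observations suffice for both criteria. No
rule does much better. Let $X\in\{-1,0,1\}$, and let $T_\pm$ be the two-leaf
tree that isolates $\pm1$. Let $P_\pm$ put mass $\epsilon$ on $(X,Y)=(\pm1,2)$
and the rest on $(0,1)$, where $H(\epsilon)=I$. Under each law one tree is
correct and the other has gap $I$. The laws agree on the event that every
$X_i=0$, so any rule errs with probability at least $(1-\epsilon)^N/2$ under
one of them. It therefore needs $(1-o(1))\log(1/(2\delta))\log(1/I)/I$
observations.
\end{remark}

\section{Decision-Theoretic Implications}\label{sec:decision}

Before committing to a model average, one wants its weight on poor trees to be
small in total. Suppose that each internal node uses one of $G$ fixed split
rules. Allowing empty leaves, there are $\Cat_{k-1}G^{k-1}$ trees with $k$
leaves, where $\Cat_n\le4^n$ is the $n$-th Catalan number. Take the
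Catalan-exponential prior with uniform split rules, and the prior-weighted WAIC
weights of \cite{JS26}:
\[
\pi(T)=\frac{(1-e^{-\gamma})\,e^{-\gamma(|T|-1)}}{\Cat_{|T|-1}\,G^{|T|-1}},
\qquad w_T\propto\pi(T)\,e^{-\waic(T)/2}.
\]

\begin{theorem}[Commitment threshold over all trees]\label{thm:forest}
Let $\gamma\ge b'+\log(16G)$, and suppose that one of these trees, $T^*$, is
correct. Put $B=\log(4/\pi(T^*))+b|T^*|+b'+2t$. With probability at least
$1-\delta$, simultaneously for all $0<I\le\log C$,
\[
\sum_{T:\,I(T)\ge I}w_T\le\exp\Bigl(B-\frac{NI}{3\log(4C/I)}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $U=\sum_T\sqrt{\pi(T)}\,e^{(W_T-\ell_N)/2}\rho_{1/2}(T)^{-N}$. By
Proposition~\ref{prop:gap} and Theorem~\ref{thm:moment},
\[
\E U\le\sum_T\sqrt{\pi(T)}\,e^{b'|T|/2}
\le e^{b'/2}\sum_{k\ge1}\bigl(4Ge^{b'-\gamma}\bigr)^{(k-1)/2}\le2e^{b'/2}.
\]
So $U\le2e^{b'/2}/\delta$ with probability at least $1-\delta$. The squares of
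the terms of $U$ sum to at most $U^2$. By \eqref{eq:true},
$\sum_T\pi(T)e^{W_T-\ell_N}\ge\pi(T^*)e^{-b|T^*|}$. On this event, therefore,
\[
\sum_Tw_T\,\rho_{1/2}(T)^{-2N}\le e^B.
\]
Now let $I(T)\ge I$, $y=I/C\le1/e$ and $u=2\log(4/y)$, so that $uy<1.8$.
Lemma~\ref{lem:aff} gives
\[
1-\rho_{1/2}(T)\ge\frac Iu\Bigl(\frac12-\frac y4-\frac{uy}{32}\Bigr)\ge\frac I{3u}.
\]
Hence $\rho_{1/2}(T)^{-2N}\ge e^{2NI/(3u)}$, and the claim follows.
\end{proof}

The weight on trees with gap at least $I$ is thus at most $\varepsilon$ once
$N\ge3I^{-1}\log(4C/I)\,(B+\log(1/\varepsilon))$. The quantity
$-\log\pi(T^*)$ enters linearly, which supports the reading of log prior mass
in \cite{JS26} as a cost of commitment. The theorem does not say that the
weight concentrates on $T^*$ alone, since refinements of $T^*$ also have gap
zero.

\section{Discussion}\label{sec:discussion}

\paragraph{Practical implications.}
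For trees of bounded size whose class probabilities are bounded below, a sample
size proportional to the inverse gap is enough, and
Theorem~\ref{thm:explicit}(a) supplies the constant. Rare classes add a
logarithmic factor, and large trees add the term $\Psi_2$. Neither can be
removed.

\paragraph{Choice of criterion.}
For DM leaves, LOO is as easy to compute as WAIC, and the two agree closely
when all counts are large. They differ on sparsely occupied leaves, where WAIC
is slightly optimistic. Theorem~\ref{thm:explicit}(b) shows that this optimism
accumulates, so LOO has the better guarantee against large rivals.

\paragraph{Limitations.}
The selection results assume that one tree is correct and that the trees, or in
Section~\ref{sec:decision} the split rules, are fixed in advance. The constants
in Theorem~\ref{thm:main} are not explicit, and we do not claim optimal
dependence on $C$ or $\alpha$. The lower bounds are worst-case statements and
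do not explain the outcome on any particular data set. We prove no matching
lower bound for Theorem~\ref{thm:forest}, whose condition on $\gamma$ excludes
the default $\gamma=1$ of \cite{JS26}.

\appendix

\section{Auxiliary Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:Z}}

Let $U$ be $N$ times the KL divergence of the empirical distribution from the
true one, for a multinomial sample of size $N$ on $m$ cells. Bounding KL by
$\chi^2$ gives $0\le\E U\le m-1$. Theorem~1.5 of \cite{A22} states that, for
all $N$, $m$ and cell probabilities,
\[
\log\E e^{\lambda(U-\E U)}\le\frac{4m\lambda^2}{1-2\lambda}\qquad(\lambda<1/2).
\]
By the chain rule, $\hat\ell_T-\sum_i\log q_T(Y_i\mid X_i)$ is the difference
of two such variables, one for the counts $(n_{jc})$ and one for $(N_j)$.

The rest of $Z_T$ is \eqref{eq:f}. Each $f_a$ has absolutely summable
increments, so it is a difference of two bounded nondecreasing functions.
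Multinomial counts are negatively associated \cite{JP83}. For a bounded
nondecreasing $g$, the moment generating function of $\sum g(n_{jc})$, or of
$\sum g(N_j)$, is therefore at most the product of the marginal ones. By
Hoeffding's lemma its centred version is at most $e^{Kk\lambda^2}$. We have
written $Z_T$ as a signed sum of six terms, each with mean at most $Kk$ in
absolute value. H\"older's inequality proves the lemma with $k$ in place of
$\bar k$.

If $k>N$, condition on the leaf indices $J_1,\dots,J_N$ of the observations.
The contributions of the leaves to $Z_T$ are then independent, at most $N$ of
them are nonzero, and each obeys the case $k=1$ just proved. So the conditional
centred moment generating function is at most $e^{KN\lambda^2}$ for
$|\lambda|\le1/K$. The conditional mean has the form $\sum_jg_j(N_j)$ with
$|g_j|\le K$ and $g_j(0)=0$. It is at most $KN$ in absolute value, and it
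changes by at most $4K$ when one $J_i$ changes. The bounded-differences
inequality, in its moment generating function form, completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:S}}

Let $\xi$ be one summand of $S$. If $I=0$ then $\xi=0$ almost surely, so let
$I>0$ and $u=\log(C/I)>0$. We have $\E e^{-\xi}\le1$ and
$\E e^\xi\le\E[1/q_T(Y\mid X)]\le C$. With $\varphi(x)=e^{-x}-1+x$, it follows
that $\E\varphi(\xi)\le I$. Also
$\log\E e^{-\lambda(\xi-I)}\le\E\varphi(\lambda\xi)$.

For $x\le0$, the power series gives $\varphi(\lambda x)\le\lambda^2\varphi(x)$.
For $x>0$ we have $\varphi(\lambda x)\le\lambda^2x^2/2$ and
$x^2/(2+x)\le\varphi(x)\le x$, so
\[
x^2\le(2+u)\varphi(x)+x(x-u)_+\le(2+u)\bigl(\varphi(x)+e^{x-u}\bigr).
\]
Therefore
$\E\varphi(\lambda\xi)\le\frac12\lambda^2(2+u)(I+Ce^{-u})=\lambda^2(2+u)I$.
Sum over the $N$ independent terms. \qed

\subsection{Proof of Lemma~\ref{lem:aff}}

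Let $F_1(r)=1-r^\lambda-\lambda(1-r)$ and $F_2(r)=r-1-\log r$. Both functions
and their first derivatives vanish at $r=1$, and
$F_1''/F_2''=\lambda(1-\lambda)r^\lambda$ is increasing. Two applications of
the monotone form of l'H\^opital's rule show that $F_1/F_2$ is increasing on
$(0,\infty)$. Its limit at infinity is $\lambda$. Its value $\omega>0$ at
$e^{-u}$ therefore satisfies
\[
\frac{1-\lambda-e^{-\lambda u}}u\le\omega\le\lambda.
\]
Let $q$ attain $\rho_\lambda(T)$ and put $R=\max\{q/p,e^{-u}\}$, evaluated at
$(X,Y)$. Then $R\le(q+e^{-u})/p$, and $(q+e^{-u})/(1+Ce^{-u})\in\cQ_T$. Hence
$\E R\le1+Ce^{-u}$ and $-\E\log R\ge I-Ce^{-u}$. Since $F_1(R)\ge\omega F_2(R)$,
\[
1-\rho_\lambda(T)\ge1-\E R^\lambda
\ge-\omega\,\E\log R+(\lambda-\omega)(1-\E R)\ge\omega I-\lambda Ce^{-u}.
\]
Suppose now that $p\ge e^{-u}$. In the notation of the proof of
Theorem~\ref{thm:moment}, the numbers $x_{jc}^{1/(1-\lambda)}$ are at least
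$e^{-u}$, and by Jensen's inequality their sum over $c$ is at most one. Thus
$q\ge e^{-u}$ and $R=q/p$. Then $\E R=1$ and $-\E\log R\ge I$, so the last term
disappears. \qed

\section{Lower Bounds at a Given KL Gap}\label{app:lower}

We prove the lower bounds in Theorem~\ref{thm:explicit}(b) one term at a time.

\paragraph{The confidence term.}
Take $P_{\epsilon,1}$ with $H(\epsilon)=I$. Both criteria fail when $M=0$, so
they need $(1-\epsilon)^N\le\delta$. This gives $N\ge t\log(1/I)/(KI)$. It also
covers the terms $k^*/I$ and $k/I$ when $k^*$, respectively $k$, is below a
constant.

\paragraph{A sufficient condition for failure.}
Let $\kappa=\kappa(C,\alpha)>0$, let $r$ exceed a large constant, and put
$N=\lfloor\kappa r/(16I)\rfloor$. For small $I_0$ we have $N\ge2r$. Suppose
that both trees have at most $r+1$ leaves, that $I(T)=I$, and that
$\E D\le-\kappa r$. Since $\E e^{-S}\le1$,
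\[
\E S_+\le NI+1\le\kappa r/8,
\]
so $\Prob(S\ge\kappa r/2)\le1/4$. By \eqref{eq:D} and Chebyshev's inequality,
$\Prob(D\ge-\kappa r/2)\le1/4$. The criterion then fails with probability at
least $1/2$, at a sample size of order $r/I$.

\paragraph{The size of the true tree.}
Take $P_{\epsilon,r}$ with $r=k^*-1$ and $H(\epsilon)=I$. By \eqref{eq:bias},
the condition holds for both criteria with $\kappa=\kappa_1$.

\paragraph{The size of the rival, for WAIC.}
Let $r=k-1$, $N\ge2r$ and $0<\theta<1$, and let $X\in\{0,1,\dots,r+1\}$. Give
each of the values $2,\dots,r+1$ probability $\theta/N$, give $0$ probability
$\epsilon$, and give $1$ the remainder. Let $Y=1$ if $X=0$, and let $Y$ be
uniform otherwise. The tree $T^*$ separates $0$ from the other values, and $T$
has leaves $\{0,1\},\{2\},\dots,\{r+1\}$.

The leaf $\{0,1\}$ has probability at least $1/2$. The gap $I(T)$ is continuous
in $\epsilon$, vanishes at $\epsilon=0$, and exceeds a positive constant when
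$0$ and $1$ are equally likely. For small $I_0$ we may thus choose $\epsilon$
with $I(T)=I$.

Consider one of the $r$ small leaves. If it holds exactly one observation, its
LOO score is $\log(1/C)$, which is the true log-probability of the label. By
\eqref{eq:eta}, it then contributes
$\eta_0=\eta(1+\alpha)-\eta(1+\alpha_0)>0$ to $Z_T$. This happens with
probability at least $\theta(1-\theta)$. It holds two or more observations with
probability at most $\theta^2/2$, and by Lemma~\ref{lem:Z} its conditional mean
contribution is then at least $-K$. The leaf $\{0,1\}$ and the two leaves of
$T^*$ contribute bounded means. Hence
\[
\E D\le K-r\bigl(\eta_0\theta(1-\theta)-K\theta^2/2\bigr).
\]
For a small constant $\theta$ and large $r$, this is at most $-\kappa r$ with
$\kappa=\kappa(C,\alpha)>0$ independent of $N$. The sufficient condition
applies and gives the term $k/I$. \qed

\end{document}
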